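# EXACT SMALL-VARIANCE THRESHOLDS FOR EMPIRICAL PROCESSES ON VAPNIK–ČERVONENKIS CLASSES OF SETS

Claude

*Autonomous unpublished manuscript*

For each infinite VC class of sets, we determine the worst-case tail of the empirical process over the sets of variance at most $\alpha$. The result holds for small $\alpha$ and deviations between $Kn^{-1/2}$ and $n^{1/2}/K$, up to a factor $\alpha^{\pm\varepsilon}$ and a relative error $\varepsilon$ in the exponent. The tail is Bennett's bound times a combinatorial count. This gives, class by class, the best constant in the threshold of Alexander's inequality. For independent, not necessarily identically distributed samples, the constant is at least 1, equals the number of parameters of a nondegenerate semialgebraic class, and can be smaller than the entropy exponent. For half-spaces in $\mathbb R^d$ it is $d$, against $\lfloor d/2\rfloor$ for iid samples. For no infinite class can the variance condition in Alexander's law of the iterated logarithm be relaxed from $o$ to $O$.

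*Key words and phrases.* Empirical process, lower bound, Vapnik–Červonenkis class, Lévy modulus, law of the iterated logarithm.

## 1. Introduction.

Consider independent random elements $X_1,X_2,\dots$ of a space $(X,\mathscr A)$, with laws $P_{(1)},P_{(2)},\dots$, and put
$$\nu_n(f):=n^{-1/2}\sum_{i=1}^n\bigl(f(X_i)-Ef(X_i)\bigr),\qquad \nu_n(C):=\nu_n(1_C).$$
Throughout, $\mathscr C\subset\mathscr A$ is an infinite VC class. We write $m^{\mathscr C}(m)$ for its largest number of traces on $m$ points. Its index $V$ is the least $m$ with $m^{\mathscr C}(m)<2^m$. Set $Lx:=\log\max(x,e)$.

If $\operatorname{var}\nu_n(C)\le\alpha$, Bennett's inequality gives $\mathbb P[|\nu_n(C)|>M]\le 2e^{-\psi}$, where
$$\psi=\psi(M,n,\alpha):=n\alpha\,h\Bigl(\frac{M}{n^{1/2}\alpha}\Bigr),\qquad h(\lambda):=(1+\lambda)\log(1+\lambda)-\lambda .$$
Let
$$Z_n(\alpha):=\sup\{|\nu_n(C)|:\ C\in\mathscr C,\ \operatorname{var}\nu_n(C)\le\alpha\}.$$
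Theorem 2.8 of Alexander (1984) shows that
$$\mathbb P[Z_n(\alpha)>M]\le 16\,e^{-(1-\varepsilon)\psi}\tag{1.1}$$
once $Mn^{1/2}$ and $\psi/L(1/\alpha)$ exceed constants depending on $V$ and $\varepsilon$. He deduces a law of the iterated logarithm (LIL) when the maximal variances $\alpha_n$ satisfy
$$L(1/\alpha_n)=o(LLn).\tag{1.2}$$
He also gives two examples. Short intervals show that the order $L(1/\alpha)$ of the threshold cannot be lowered in general. A specially built class shows that $LLn$ in (1.2) cannot be replaced by a sequence of larger order.

We ask how far these results can be improved for a *given* class. Are there infinite classes that need no logarithm? What is the best constant in front of it?

The answer depends on whether the laws may differ. For an iid sample, small variance forces $C$ or its complement to be small. In general,
$$\operatorname{var}\nu_n(f)=\tfrac12\int (f(x)-f(y))^2\,d\mu(x,y),\qquad \mu:=n^{-1}\sum_{i\le n}P_{(i)}\times P_{(i)},\tag{1.3}$$
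so small variance says only that $C$ separates few *pairs*. We show that the price of uniformity is the number of ways in which $\mathscr C$ can separate boundedly many out of $1/\alpha$ pairs. The main point is the lower bound. Such patterns may overlap heavily, but the laws can always be chosen so that the union bound over them is essentially attained.

Exact constants are classical for intervals under the uniform law (Stute, 1982; Mason, Shorack and Wellner, 1983). For a fixed law and iid sampling, Alexander (1987) and Giné and Koltchinskii (2006) replace $1/\alpha$ by a capacity function, and obtain converses under fullness assumptions. Zhivotovskiy and Hanneke (2018) use a local entropy to describe learning rates for individual classes, up to constants. For non-iid samples, Klein and Rio (2005) prove concentration about the mean, and Baraud (2016) bounds the mean in terms of the VC dimension. These results do not identify the constant for an arbitrary class.

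The natural candidate for that constant is
$$\operatorname{dens}\mathscr C:=\limsup_m\frac{\log m^{\mathscr C}(m)}{\log m},$$
which is also the exponent of the $L^1$ covering numbers of $\mathscr C$, taken uniformly over laws (Assouad, 1983). For non-iid samples this candidate turns out to be correct for the usual geometric classes and wrong in general.

Suprema of random variables are understood as essential suprema, so they are attained along countable subclasses. They are ordinary suprema if $\mathscr C$ is countable, or if the laws have finite support, as they do in all our lower bounds.

## 2. Statement of results.

Say that $C$ *splits* a pair of points if it contains exactly one of them. For a finite set $E$ of pairs, the *pattern* $E(C)$ is the set of pairs in $E$ split by $C$. Put $r:=5V$; any larger constant would also serve. For real $m\ge1$ define
$$g(m):=\max_{|E|\le m}\operatorname{card}\{E(C):\ C\in\mathscr C,\ |E(C)|\le r\}.$$
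The iid counterpart uses finite sets $E$ of points:
$$g_0(m):=\max_{|E|\le m}\operatorname{card}\{E\cap C:\ C\in\mathscr C\text{ or }C^c\in\mathscr C,\ |E\cap C|\le r\}.$$
This is a form of the shallow-cell complexity used in computational geometry. Let
$$\kappa:=\limsup_{m\to\infty}\frac{\log g(m)}{\log m},\qquad \kappa_0:=\limsup_{m\to\infty}\frac{\log g_0(m)}{\log m}.$$
Both are at most $\operatorname{dens}\mathscr C$.

Let $\pi(M,n,\alpha)$ be the supremum of $\mathbb P[Z_n(\alpha)>M]$ over all $P_{(1)},\dots,P_{(n)}$. Let $\pi_0(M,n,\alpha)$ be the supremum over identical laws.

**THEOREM 2.1.** *Let $0<\varepsilon<1$. There are $K<\infty$ and $\alpha_0>0$, depending only on $V$ and $\varepsilon$, with the following properties. If $0<\alpha\le1/4$ and $Mn^{1/2}\ge K$, then*
$$\pi(M,n,\alpha)\le K\alpha^{-\varepsilon}g(1/\alpha)\,e^{-(1-\varepsilon)\psi}.\tag{2.1}$$
*If also $\alpha\le\alpha_0$ and $M\le n^{1/2}/K$, then*
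$$\pi(M,n,\alpha)\ge(1-\varepsilon)\min\bigl\{1,\ \alpha^{\varepsilon}g(1/\alpha)\,e^{-(1+\varepsilon)\psi}\bigr\}.\tag{2.2}$$
*The same statements hold for $\pi_0$ and $g_0$.*

The theorem covers both Gaussian and Poisson deviations. It locates the threshold in (1.1) and gives a worst-case analogue of Lévy's modulus. Set $\omega(\alpha):=\limsup_n\sup EZ_n(\alpha)$, where the inner supremum is over all laws.

**COROLLARY 2.2.** (i) *Fix $0<\varepsilon<1$. If $b>\kappa$, there is $K$ such that* (1.1) *holds for all laws whenever $\alpha\le1/K$, $Mn^{1/2}\ge K$ and*
$$\psi\ge b\,\varepsilon^{-1}L(1/\alpha).$$
*If $0<b<\kappa$, there is no such $K$.*

(ii) *As $\alpha\to0$,*
$$\omega(\alpha)^2=2\alpha\log g(1/\alpha)+o(\alpha L(1/\alpha)).$$

*For iid samples both statements hold with $\kappa_0$ and $g_0$.*

To evaluate $\kappa$ we use the following configurations. A *$k$-grid of side $m$* consists of $km$ distinct pairs, each given an order $(x,y)$, and divided into families $E_1,\dots,E_k$ of size $m$, such that:

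- no $C\in\mathscr C$ splits more than $k$ of the pairs;
- for every choice of $(x_j,y_j)\in E_j$, $j\le k$, some $C\in\mathscr C$ contains all the $x_j$ and none of the $y_j$.

We say that $\mathscr C$ *has $k$-grids* if it has one of every side. Then $g(m)\ge\lfloor m/k\rfloor^k$, and $k\le\kappa$.

**THEOREM 2.3.** *Every infinite VC class has $k$-grids for some $k\ge1$, so $\kappa\ge1$. If $\mathscr C$ has $k$-grids, then* (2.2) *holds with $\alpha^{-k}$ in place of $g(1/\alpha)$, even among laws under which every member of $\mathscr C$ has variance at most $\alpha$.*

So the logarithm in Alexander's threshold is needed for every infinite class. For a finite class it is not needed, by the union bound.

Suppose now that $\mathscr C=\{C_z:z\in T\}$, where $T$ and $\{(x,z):x\in C_z\}\subset\mathbb R^d\times T$ are semialgebraic and $\dim T=k\ge1$. Call $\mathscr C$ a *nondegenerate $k$-parameter class* if $T$ has a $k$-dimensional semialgebraic subset on which $z\ne z'$ implies that $C_z\,\Delta\,C_{z'}$ has positive Lebesgue measure.

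**THEOREM 2.4.** *A nondegenerate $k$-parameter class has $k$-grids, and $g(m)\asymp m^k$. Hence $\kappa=k$ and $\omega(\alpha)\sim(2k\alpha L(1/\alpha))^{1/2}$.*

**EXAMPLE 2.5.** In $\mathbb R^d$, $\kappa$ equals $d$ for half-spaces and for lower orthants, $d+1$ for balls, $2d$ for coordinate rectangles, and $d(d+3)/2$ for ellipsoids. For simple plane polygons with at most $j\ge3$ sides it equals $2j$.

The iid constants can be smaller. Intervals have $\kappa_0=1$, in agreement with Lévy's modulus, but $\kappa=2$.

For half-spaces, $\kappa_0=\lfloor d/2\rfloor$. Indeed, Clarkson and Shor (1989) show that half-spaces cut off $O(m^{\lfloor d/2\rfloor}r^{\lceil d/2\rceil})$ subsets of size at most $r$ from $m$ points. On the moment curve, every set of $\lfloor d/2\rfloor$ points is cut off.

Lower orthants, that is, distribution functions, also have $\kappa_0=\lfloor d/2\rfloor$. For the upper bound, replace each coordinate in a finite set by $d+1$ raised to its rank. Orthant traces then become traces of half-spaces $\sum x_i/a_i\le d$. For the lower bound, place points $(u,1-u)$, $0<u<1$, in each of $\lfloor d/2\rfloor$ mutually orthogonal coordinate planes. An orthant can select any one point from each plane.

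We turn to the LIL. Put
$$\alpha_n:=\sup_{\mathscr C}\operatorname{var}\nu_n(C),\qquad \Lambda:=\limsup_n\frac{\sup_{\mathscr C}|\nu_n(C)|}{(2\alpha_nLLn)^{1/2}}.$$
Alexander's Theorem 2.13 gives $\Lambda\le1$ a.s. under (1.2).

**THEOREM 2.6.** *Let $0<c<\infty$.*

(i) *If $\limsup_n L(1/\alpha_n)/LLn\le c$, then $\Lambda\le(1+c\kappa)^{1/2}$ a.s.*

(ii) *If $\mathscr C$ has $k$-grids, there are laws, each carried by at most two points, with $L(1/\alpha_n)\sim cLLn$ and $\Lambda\ge(1+ck)^{1/2}$ a.s.*

Thus the LIL can fail at the boundary of (1.2) for every infinite VC class. For a nondegenerate $k$-parameter class, the best constant there is $(1+ck)^{1/2}$.

Our last result shows that $\kappa$ need not be an integer, and that Corollary 2.2 can be strictly better than what the entropy exponent gives.

**THEOREM 2.7.** *There is a VC class of finite sets of integers with*
$$3.34\le\kappa\le3.52<3.54\le\operatorname{dens}\mathscr C.$$

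We do not know whether $\operatorname{dens}\mathscr C$ is bounded by a function of $\kappa$.

## 3. Proofs.

In the proof of Theorem 2.1 we write
$$\ell:=\log(1/\alpha),\qquad t:=Mn^{1/2},\qquad \lambda:=t/(n\alpha),$$
and $G$ stands for $g(1/\alpha)$, or for $g_0(1/\alpha)$ in the iid case. Note that $1\le G\le\alpha^{-2r}$. We use the elementary facts that $h(\lambda)/\lambda^2$ decreases from $1/2$, and that
$$\tfrac12t\log(1+\lambda)\le\psi\le t\log(1+\lambda).\tag{3.1}$$
The letter $K_V$ denotes constants depending only on $V$.

**LEMMA 3.1.** *If $1\le m'\le m$, then $g(m)\le(3rm/m')^rg(m')$. The same holds for $g_0$.*

**PROOF.** If $m'<r$, use $g(m)\le(1+m)^r$. Otherwise cut $E$ into at most $3rm/m'$ blocks of size at most $m'/r$. A pattern of size at most $r$ lies in a union of at most $r$ blocks, and it is a pattern on that union. □

The next lemma is a crude version, for pairs, of the shallow packing lemma (Dutta, Ezra and Ghosh, 2016; Mustafa, 2016). Its proof combines Dudley's (1978) sampling argument with the thinning of Clarkson and Shor (1989).

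**LEMMA 3.2.** *Let $\alpha\le1/4$ and $0<\eta\le1$. Suppose that $C_1,\dots,C_N\in\mathscr C$ satisfy $\operatorname{var}\nu_n(C_i)\le\alpha$, and $\operatorname{var}(\nu_n(C_i)-\nu_n(C_j))>\eta\alpha$ for $i\neq j$. Then*
$$N\le K_V\,\ell^{2r}\eta^{-4r}g(1/\alpha).$$
*For an iid sample with law $P$, the same holds with $g_0$ if each $C_i$ is a member of $\mathscr C$ or the complement of one, and $P(C_i)\le1/2$.*

**PROOF.** Draw $m:=\lceil4\log(2N)/(\eta\alpha)\rceil$ independent pairs from the law $\mu$ in (1.3). Any two of the functions $1_{C_i}(x)-1_{C_i}(y)$ differ on a set of measure at least $\eta\alpha/2$. So they are all distinct on the sample with probability at least $7/8$.

Each $C_i$ splits a set of pairs of measure at most $2\alpha$. By two applications of Markov's inequality, with probability at least $1/2$, at least half of the $C_i$ split at most $s:=8\alpha m$ sampled pairs.

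Fix a sample with both properties, and let $E$ be its set of unordered pairs of distinct points. On the ordered versions of these pairs, the sets $C_i\times C_i^c$ have at least $N/2$ distinct traces of size at most $s$.

A finite family of sets shatters at least as many sets as it has members (Pajor, 1985). So these traces shatter at least $N/2$ sets $S$ of ordered pairs. Each has $|S|<r$, because the Sauer bound gives $m^{\mathscr C}(2r)\le(10e)^V<2^r$. Each $S$ is contained in one of the traces, say that of $C_S\times C_S^c$.

Retain each pair of $E$ independently with probability $1/s$. With probability at least $s^{-r}(1-1/s)^s\ge s^{-r}/4$, the retained pairs split by $C_S$ are exactly those underlying $S$. At most $2^r$ sets $S$ have the same underlying pairs. Taking expectations and using Lemma 3.1, we get
$$N\le8(2s)^rg(m)\le K_V(\eta^{-1}\log2N)^{2r}g(1/\alpha).$$
Since $g(1/\alpha)\le\alpha^{-2r}$, this forces $\log2N\le K_V\ell/\eta$. Substituting gives the claim.

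In the iid case, $P(C_i)\le2\alpha$ and $P(C_i\,\Delta\,C_j)>\eta\alpha$. Sample points from $P$ and argue in the same way with the traces of the $C_i$. Shattered sets again have size less than $r$, since $2m^{\mathscr C}(r)<2^r$. □

**LEMMA 3.3.** *Let $\mathscr F$ be a finite class of functions $0\le f\le1$ whose regions under the graph form a VC class of index at most $v$. Suppose $\operatorname{var}\nu_n(f)\le\alpha\le1/4$ on $\mathscr F$. There is $K_0=K_0(v)\ge1$ such that, if $Mn^{1/2}\ge K_0$ and $\psi\ge K_0L(1/\alpha)$, then*
$$\mathbb P[\max_{\mathscr F}|\nu_n(f)|>M]\le16e^{-\psi/2}.$$

**PROOF.** Theorem 2.8 of Alexander (1984), with $\varepsilon=1/2$, gives the conclusion if $M\ge\alpha^{1/2}$ and, for a certain $K=K(v)$, one of the following holds:

(a) $Mn^{1/2}>K$ and $\psi\ge KL(n\vee\alpha^{-1})$;

(b) $Mn^{1/2}>KLn$ and $M^2>K\alpha L(1/\alpha)$.

We have $M^2\ge2\alpha\psi\ge2K_0\alpha L(1/\alpha)$. Take $K_0$ large. If $n\le\alpha^{-2}$, then (a) holds. Otherwise $Mn^{1/2}\ge K_0^{1/2}n^{1/4}$, and (b) holds. □

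**PROOF OF (2.1).** It suffices to consider a finite subclass $\mathscr D$ with variances at most $\alpha$. In the iid case, replace sets by their complements where necessary so that $P(C)\le1/2$.

The functions $(1+1_C-1_{C'})/2$, for $C,C'\in\mathscr D$, have graph index bounded in terms of $V$. Let $K_0$ be the corresponding constant in Lemma 3.3, and put
$$A:=48K_0/\varepsilon^2,\qquad \eta:=(A(1+\lambda))^{-A}.$$
Take $K\ge\max(A^A,16rA/\varepsilon)$. We may assume $\psi\ge\max(\varepsilon\ell,A\log A)$, since otherwise the right side of (2.1) is at least 1.

Let $\mathscr N\subset\mathscr D$ be maximal among the families separated as in Lemma 3.2. By (3.1), $(1+\lambda)^{4rA}\le e^{\varepsilon\psi/2}$. Lemma 3.2 and Bennett's inequality therefore give
$$\mathbb P\bigl[\max_{\mathscr N}|\nu_n(C)|>(1-\varepsilon/4)M\bigr]\le2|\mathscr N|e^{-(1-\varepsilon/2)\psi}\le K_VA^{4rA}\ell^{2r}Ge^{-(1-\varepsilon)\psi}.\tag{3.2}$$

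For each $C\in\mathscr D$ choose $C'\in\mathscr N$ so that $f_C:=(1+1_C-1_{C'})/2$ has $\operatorname{var}\nu_n(f_C)\le\eta\alpha$. Let $\psi':=\psi(\varepsilon M/8,n,\eta\alpha)$. Since
$$1+\frac{\varepsilon\lambda}{8\eta}\ge1+A\lambda(1+\lambda)^{A}\ge(1+\lambda)^A,$$
(3.1) gives $\psi'\ge\varepsilon A\psi/16=3K_0\psi/\varepsilon$. Also
$$L(1/(\eta\alpha))=\ell+A\log A+A\log(1+\lambda)\le3\psi/\varepsilon.$$
So Lemma 3.3 applies, and
$$\mathbb P[\max_{\mathscr D}|\nu_n(f_C)|>\varepsilon M/8]\le16e^{-\psi}.$$
As $|\nu_n(C)|\le|\nu_n(C')|+2|\nu_n(f_C)|$, this and (3.2) prove (2.1), after enlarging $K$. □

The lower bound needs two further lemmas. The first is a standard change of measure.

**LEMMA 3.4.** *For $0<\delta<1$ there is $K_1$ with the following property. Let $B$ have mean $a$ and be Poisson, or binomial with $N$ trials. Put $\phi:=ah(u/a)$. If $u\ge K_1$, $\phi\ge K_1$ and, in the binomial case, $a+u\le N/K_1$, then*
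$$\mathbb P[B>a+u]\ge e^{-(1+\delta)\phi}.$$

**PROOF.** Let $\theta:=\delta/10$, and let $B'$ be of the same type as $B$, with mean $a+(1+\theta)u$. Its variance is at most $a+2u$, and $u^2\ge2a\phi$. For large $K_1$, Chebyshev's inequality puts $B'$ in the interval $(a+u,\ a+(1+2\theta)u)$ with probability at least $1/2$.

Among laws of the given type, the one with mean $x$ gives the integer $x$ the most mass. Hence $\mathbb P[B=x]\ge e^{-I(x)}\mathbb P[B'=x]$, where $I$ is the Cramér function of $B$. It satisfies $I(a)=I'(a)=0$ and $I''(x)=1/(x(1-x/N))$, with $N=\infty$ in the Poisson case. On our interval, therefore,
$$I(x)\le\frac{a\,h((x-a)/a)}{1-2/K_1}\le\frac{(1+2\theta)^2\phi}{1-2/K_1}.$$
Sum over $x$ and take $K_1$ large. □

**LEMMA 3.5.** *Let $\mathscr H$ be a family of $N\ge2$ subsets of $E$, each of size at most $r$, with $|E|\le m$. There are $1\le k\le r$, disjoint sets $E_1,\dots,E_k\subset E$, integers $1\le b_j\le m$, and a nonempty $\mathscr H'\subset\mathscr H$ such that:*

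- *each member of $\mathscr H'$ has the form $\{e_1,\dots,e_k\}$ with $e_j\in E_j$;*
- *each initial segment $(e_1,\dots,e_{j-1})$ of a member has at least $b_j$ continuations $e_j$ within $\mathscr H'$;*
- $\prod_j b_j\ge N/(K_V(Lm)^r)$.

**PROOF.** Keep the members of the most frequent positive size $k$. Color $E$ randomly with $k$ colors. For some coloring, a fraction at least $k^{-k}$ of these members have one element of each color. Keep those.

For $j=k,k-1,\dots,1$, classify the initial segments of length $j-1$ by the dyadic interval $[b,2b)$ containing their number of continuations. Keep the class that carries the most members, and call its left endpoint $b_j$. Each step retains a fraction at least $1/(1+\log_2m)$. It deletes whole subtrees, so it preserves the regularity obtained in earlier steps. Finally, $|\mathscr H'|\le2^k\prod b_j$. □

We now give each level a share of the variance proportional to its entropy, and optimize greedily. This balance is the critical one in Derrida's (1985) generalized random energy model. Here we are free to impose it, because we choose the laws.

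**PROOF OF (2.2).** Put $\delta:=\varepsilon/(20r)$, and let $K_1$ be as in Lemma 3.4. We take $K$ large and then $\alpha_0$ small. It suffices to prove
$$\pi(M,n,\alpha)\ge(1-\varepsilon)\min\{1,\alpha^{\varepsilon/2}Ge^{-(1+\varepsilon)\psi}\}\quad\text{when }\psi\ge\delta\ell,\tag{3.3}$$
and likewise for $\pi_0$. Indeed, if $\psi<\delta\ell$, increase $M$ until $\psi=\delta\ell$. By (3.1) this happens before $t$ reaches $n/K$, and it costs at most a factor $\alpha^{2\delta}$.

Suppose first that $\alpha^{\varepsilon/2}G\le e^{\varepsilon\psi/2}$. Choose $C\in\mathscr C$, $x\in C$ and $y\notin C$. Let the sample be iid, with masses $\alpha$ at $x$ and $1-\alpha$ at $y$. Lemma 3.4 gives $\mathbb P[\nu_n(C)>M]\ge e^{-(1+\delta)\psi}$, which implies (3.3).

From now on, $\alpha^{\varepsilon/2}G>e^{\varepsilon\psi/2}$. Then $\psi\le4r\ell/\varepsilon$. For large $K$, (3.1) yields
$$1+\lambda\le\alpha^{-\delta},\qquad n\alpha=t/\lambda\ge\alpha^{\delta}.\tag{3.4}$$

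*Selecting the sets.* Let $m:=\alpha^{-1+2\delta}$. Take $E$ attaining $g(m)$, or $g_0(m)$ in the iid case. For each counted pattern or trace $H$, fix a set $C_H$ producing it. By Lemma 3.1 there are at least $(3r)^{-r}\alpha^{2\delta r}G$ of these, a number that is large when $\alpha$ is small.

In the case of pairs, orient each pair at random. For some orientation, a fraction at least $2^{-r}$ of the patterns have $x\in C_H$ and $y\notin C_H$ for all $(x,y)\in H$. Keep these.

In the iid case, $|E|\ge2r$, so some $x_0\in E$ belongs to at most half of the traces. Keep the other traces, and remove $x_0$ from $E$.

In either case Lemma 3.5 now gives $\mathscr H'$ with $\prod b_j\ge\alpha^{3\delta r}G$. Define
$$J:=\{j:b_j\ge\alpha^{-2\delta}\},\qquad \beta_j:=\log(\alpha^\delta b_j),\qquad \beta:=\sum_{j\in J}\beta_j.$$
Then $e^\beta\ge\alpha^{5\delta r}G=\alpha^{\varepsilon/4}G>1$. The weights $w_j:=\beta_j/\beta$, $j\in J$, sum to 1 and satisfy $w_j\ge\delta/r$.

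*Independent samples.* Let $N:=\lfloor n/m\rfloor$. By (3.4), $N\ge n/(2m)$ and $n\alpha+t\le2\alpha^\delta N$. For each $j\in J$ and each $e=(x,y)\in E_j$, assign $N$ of the variables to $e$. Each equals $x$ with probability $w_jn\alpha/N$, and equals $y$ otherwise. The remaining variables are constants.

Let $B_e$ count the variables assigned to $e$ that equal $x$. These counts are independent. For $H=\{e_1,\dots,e_k\}\in\mathscr H'$,
$$n^{1/2}\nu_n(C_H)=\sum_{j\in J}(B_{e_j}-w_jn\alpha),\qquad \operatorname{var}\nu_n(C_H)\le\alpha.$$
Lemma 3.4 applies with $a=w_jn\alpha$, $u=w_jt$ and $\phi=w_j\psi$. It gives
$$\mathbb P[B_e>w_j(n\alpha+t)]\ge e^{-(1+\varepsilon)w_j\psi},\qquad e\in E_j.\tag{3.5}$$

Choose $e_1,e_2,\dots$ successively. If $j\notin J$, take any continuation. If $j\in J$, look for a continuation for which the event in (3.5) occurs. The available continuations depend only on counts from earlier levels. So with $Q:=e^{\beta-(1+\varepsilon)\psi}$, the conditional probability of success is at least
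$$1-\exp(-b_je^{-(1+\varepsilon)w_j\psi})=1-\exp(-\alpha^{-\delta}Q^{w_j})\ge(1-e^{-\alpha^{-\delta}})\min(1,Q)^{w_j}.$$
All steps succeed with probability at least $(1-\varepsilon/2)\min(1,Q)$. In that event the resulting $H$ has $\nu_n(C_H)>M$. This proves (3.3).

*Iid samples.* Let $P$ give mass $w_j\alpha$ to each point of $E_j$, $j\in J$. These masses total at most $m\alpha<1$; put the remainder at $x_0$. Then $P(C_H)=\alpha$ for $H\in\mathscr H'$.

Set $\zeta:=\alpha^{1/4}\lambda\le\alpha^{1/4-\delta}$. First take a Poisson number of observations, with mean $(1-\zeta)n$. The counts $B_e$ at the points $e$ are independent and Poisson. Apply Lemma 3.4 with
$$a=(1-\zeta)w_jn\alpha,\qquad u=(1+\alpha^{1/4})w_jt.$$
Here $a+u=w_j(n\alpha+t)$, and
$$w_j\psi\le\phi\le(1+\alpha^{1/4})^2(1-\zeta)^{-1}w_j\psi.$$
So (3.5) holds again. With probability at least $(1-\varepsilon/2)\min(1,Q)$, some $C_H$ contains more than $n\alpha+t$ observations.

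This event persists when observations are added. The Poisson sample size exceeds $n$ with probability at most
$$e^{-n\zeta^2/2}\le e^{-\alpha^{-1/2}\psi}\le(\varepsilon/2)e^{-2\psi}\le(\varepsilon/2)\min(1,Q).$$
This proves (3.3) for $\pi_0$. □

**PROOF OF COROLLARY 2.2.** Apply Theorem 2.1 with a small $\varepsilon'$.

If $b>\kappa$ and $\varepsilon\psi\ge b\ell$, then for small $\alpha$,
$$K\alpha^{-\varepsilon'}G\le e^{(\kappa+2\varepsilon')\ell}\le e^{(\varepsilon-\varepsilon')\psi},$$
and (1.1) follows.

If $b<\kappa$, let $\alpha\to0$ along a sequence on which $\log G/\ell\to\kappa$. For each $\alpha$ take $n$ large, and choose $M$ so that $\varepsilon\psi=b\ell$. The ratio of the right side of (2.2) to that of (1.1) then tends to infinity.

For (ii), note that $\psi$ increases to $M^2/(2\alpha)$ as $n\to\infty$. By dominated convergence,
$$\omega(\alpha)\le\int_0^\infty\min\bigl\{1,K\alpha^{-\varepsilon'}Ge^{-(1-\varepsilon')M^2/(2\alpha)}\bigr\}dM\le\Bigl(\frac{2\alpha}{1-\varepsilon'}\Bigr)^{1/2}\Bigl(1+\log^{1/2}(K\alpha^{-\varepsilon'}G)\Bigr).$$
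By (2.2),
$$\omega(\alpha)^2\ge(1-\varepsilon')^2\,\frac{2\alpha(\log G-\varepsilon'\ell)}{1+\varepsilon'}.$$
Since $\log G\le2r\ell$, letting $\alpha\to0$ and then $\varepsilon'\to0$ completes the proof. □

**PROOF OF THEOREM 2.3.** The first assertion uses the alternation argument of model theory; grids are close to the patterns that define dp-rank there (see Simon, 2015).

As $\mathscr C$ is infinite, there are points $x_1,x_2,\dots$ any two of which are split by some member. Color each increasing $2V$-tuple by the set of 0–1 vectors that $\mathscr C$ induces on it. By Ramsey's theorem we may pass to a subsequence on which the color is constant. Then a vector of length at most $2V$ that occurs on one increasing tuple occurs on all of them.

Consider the pairs $\{x_{2i-1},x_{2i}\}$. If a set split $V$ of them, selecting one point from each would produce any prescribed vector of length $V$. Then $V$ points would be shattered, which is impossible. So the largest number $k$ of these pairs split by one set satisfies $1\le k<V$.

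The vector that such a set induces on its $k$ split pairs occurs on every $k$ of the pairs. Hence $k$ consecutive blocks of $m$ pairs, oriented according to this vector, form a $k$-grid.

For the second assertion, repeat the proof of (2.2) with $G=\alpha^{-k}$. Under the two-point iid law used in the first case, every set has variance at most $\alpha$. In the second case, let $\mathscr H'$ consist of all transversals of a grid of side $\lfloor m/k\rfloor$. Then every $w_j$ equals $1/k$. No set splits more than $k$ pairs, so again all variances are at most $\alpha$. □

**PROOF OF THEOREM 2.4.** We use $C^1$ cell decomposition and the basic dimension theory of semialgebraic sets (van den Dries, 1998).

Parametrize each cell of $T$ semialgebraically by at most $k$ real variables. Membership of $m$ given points in $C_z$ is then determined by the signs of $O(m)$ polynomials of bounded degree in those variables. Such polynomials have $O(m^k)$ sign vectors (Pollack and Roy, 1993). Thus $g(m)\le m^{\mathscr C}(2m)=O(m^k)$. It remains to construct grids.

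Parametrize part of the nondegenerate subset of $T$ by an open box $U\subset\mathbb R^k$. We may shrink $U$ and change coordinates semialgebraically. Call the coordinate $z_i$ *exposed* if there are a parametrized line $\gamma_i$ and an open interval $I_i$, containing the range of $z_i$, such that
$$\gamma_i(u)\in C_z\iff u<z_i\qquad(z\in U,\ u\in I_i\setminus\{z_i\}).$$
We claim that all coordinates can be made exposed.

Suppose $z_1,\dots,z_j$ are exposed, with $0\le j<k$, and write $z=(z',z_k)$. Take a $C^1$ cylindrical decomposition of $\mathbb R^d\times U$, adapted to the relation $x\in C_z$, with $z_k$ as last variable. Call a section $z_k=\varphi(x,z')$ over an open cell *active* if membership differs on its two adjacent bands.

Suppose every active section had $\nabla_x\varphi\equiv0$. By Fubini's theorem, fix $z'$ such that, for almost every $z_k$, the point $(x,z',z_k)$ lies in an open cell for almost every $x$. At this $z'$ the active sections take finitely many values. Two typical values of $z_k$ with none of these between them would give sets that agree almost everywhere. This contradicts nondegeneracy.

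So some active section has a nonzero derivative in an $x$-direction $v$, at a point whose $x$-coordinate we call $x^0$. Locally, the equation $\varphi(x^0+uv,z')=z_k$ has a semialgebraic solution $u=b(z)$ with $\partial b/\partial z_k\ne0$. Points on the two sides of this solution lie in the two adjacent bands. Replace $z_k$ by $b(z)$, reversing $v$ if necessary, and shrink $U$. This exposes one more coordinate and preserves the earlier ones. The claim follows by reordering and induction.

Now choose numbers $u_{ia}$, $a\le m$, in the range of $z_i$. For small $\rho>0$ put
$$E_i:=\{(\gamma_i(u_{ia}-\rho),\ \gamma_i(u_{ia}+\rho)):a\le m\}.$$
Every transversal is split with the required orientation, by taking $z_i=u_{ia_i}$.

Given indices $i_0,\dots,i_k$, let $Y\subset\mathbb R^{k+1}$ consist of the tuples $(u_0,\dots,u_k)$ for which some $z\in T$ makes each $u_l$ a boundary point of $\gamma_{i_l}^{-1}(C_z)$. Each $z$ contributes finitely many tuples. So $Y$ is semialgebraic of dimension at most $k$, and its closure is a null set.

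For almost every choice of the $u_{ia}$, the points $\gamma_i(u_{ia})$ are distinct, and no $k+1$ of the numbers form a tuple in the corresponding closure. For small $\rho$, no member of $\mathscr C$ can then split $k+1$ of the pairs. □

**PROOF OF THEOREM 2.6.** Write $S_n:=n^{1/2}\sup_{\mathscr C}|\nu_n(C)|$ and $s_n^2:=n\alpha_n$.

(i) The sequence $s_n^2$ is nondecreasing, has increments at most $1/4$, and equals $n^{1-o(1)}$. Fix $\theta>1$, and let $n_j$ be the last $n$ with $s_n^2\le\theta^j$. Then $s_{n_j}^2\sim\theta^j$ and $LLn_j\sim\log j$. Put
$$M_j:=\theta\bigl(2(1+c\kappa)\alpha_{n_j}\log j\bigr)^{1/2}.$$
Since $M_j/(n_j^{1/2}\alpha_{n_j})\to0$, we have $\psi(M_j,n_j,\alpha_{n_j})\sim\theta^2(1+c\kappa)\log j$. For small $\varepsilon$, the corresponding right sides $p_j$ of (2.1) are summable.

By convexity, $\psi(uM,n,\alpha)\ge u\psi(M,n,\alpha)$ for $u\ge1$. Integrating (2.1) therefore gives, for large $j$,
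$$E(S_{n_j}-n_j^{1/2}M_j)_+\le n_j^{1/2}M_jp_j.$$
As $(S_n)$ is a submartingale, Doob's inequality yields
$$\mathbb P\bigl[\max_{n\le n_j}S_n>\theta n_j^{1/2}M_j\bigr]\le p_j/(\theta-1).$$
By Borel–Cantelli, $\Lambda\le\theta^{5/2}(1+c\kappa)^{1/2}$ a.s. Let $\theta\downarrow1$.

(ii) Now put $n_j:=j!$ and $m_j:=\lceil j^c\rceil$, and let $X_1$ be constant. Assign the indices $n_{j-1}<i\le n_j$ cyclically to the pairs of a $k$-grid of side $m_j$. Let $X_i$ be uniform on its pair.

The largest variance of the sum of $1_C(X_i)$ over the first $N$ indices of block $j$ is $N/(4m_j)+O(1)$. It follows that $\alpha_n\asymp j^{-c}$ throughout block $j$, so $L(1/\alpha_n)\sim cLLn$. Also $s_{n_j}^2\sim n_j/(4m_j)$, and $s_{n_{j-1}}=o(s_{n_j})$.

For a pair $e=(x,y)$ of the $j$th grid, let $\xi_e$ be the centered number of its variables that equal $x$. These are independent centered binomials, with variances asymptotic to $s_{n_j}^2/k$.

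Fix $ck<\gamma<1+ck$, and put $y_j:=s_{n_j}(2\gamma\log j)^{1/2}$. The numbers of trials grow faster than any power of $j$. So the Berry–Esseen theorem gives
$$\mathbb P[\xi_e>y_j/k]=j^{-\gamma/k+o(1)}.$$
The probability that each of the $k$ families contains such a pair is $j^{ck-\gamma+o(1)}$, which is not summable. The blocks are independent. Hence, a.s. for infinitely many $j$, some $C$ has centered sum greater than $y_j$ over block $j$.

By (i), $S_{n_{j-1}}=o(y_j)$ a.s. Thus $\Lambda\ge\gamma^{1/2}$ a.s. Let $\gamma\uparrow1+ck$. □

In the last construction each set is the union of a small clique and a large "mask." Both parts contribute to the entropy. But a system of pairs large enough to detect many cliques is split too often by almost all of the masks.

**PROOF OF THEOREM 2.7.** For each large integer $q$, take a set $X_q$ of $q^{100}$ integers, with these sets disjoint. Put $p:=q^{-11}$. On $X_q$ take a random graph with edge probability $p$. Independently, take $q^{20}$ independent subsets, the masks, each containing each point independently with probability $p$. With probability tending to 1, the following four statements hold.

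(a) *For every $m$, any $m$ points span at most $200m+2m^2q^{-10}$ edges.* For a given set, the bound $\mathbb P[B\ge u]\le(eEB/u)^u$ shows that this fails with probability at most $q^{-200m}$. There are at most $q^{100m}$ sets of size $m$.

(b) *Any two points lie together in at most 100 masks.* The failure probability is at most $q^{200}(q^{20}p^2)^{101}=q^{-2}$.

(c) *For any $q^{15}$ disjoint pairs in $X_q$, fewer than $q^{12}$ masks split at most $q^4/2$ of them.* For fixed pairs, the number split by one mask is binomial with mean at least $q^4$. It is at most $q^4/2$ with probability at most $e^{-q^4/8}$. So the failure probability is at most $q^{200q^{15}+20q^{12}}e^{-q^{16}/8}$.

(d) *Any two masks differ in more than 8 points, and there are at least $q^{354}/100$ pairs $(D,W)$ with $D$ a mask and $W$ a 4-clique disjoint from $D$.* The first statement follows from Chernoff's bound. By Chebyshev's inequality the number of 4-cliques is $(1+o(1))q^{334}/24$. The expected proportion of pairs $(D,W)$ that intersect is at most $4p$, so the second statement follows from Markov's inequality.

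Fix such a configuration for each large $q$. Let $\mathscr C_q$ consist of all $D\cup W$, where $D$ is a mask and $W$ is a clique with at most 4 points. Put $\mathscr C:=\bigcup_q\mathscr C_q$. By (d), $\operatorname{dens}\mathscr C\ge3.54$.

Let $f_j(m)$ be the largest number of cliques of size at most $j$ within a set of at most $m$ points of $X_q$. Repeatedly removing a vertex of least degree and using (a), we get
$$f_j(m)\le1+mf_{j-1}(400+4mq^{-10}),\qquad f_0=1.$$
So for $m\ge1$, with $K$ denoting constants independent of $q$ and $m$,
$$f_4(m)\le Km(1+mq^{-10})(1+mq^{-20})(1+mq^{-30}).\tag{3.6}$$
By (b), the masks have at most $K\min(m^2,q^{20})$ traces on $m$ points. Multiplying, $\mathscr C_q$ has at most $Km^3$ traces if $m\le q^{40}$, and at most $Km^4$ in any case. Summing over $q$ shows that $\mathscr C$ is a VC class.

Let $E$ be a finite set of pairs, and suppose they cover $m_q\ge1$ points of $X_q$. We claim that $\mathscr C_q$ produces at most $Km_q^{3.52}$ patterns of size at most $r$. The preceding bounds prove this if $m_q\le q^{40}$ or if $q$ is bounded. So assume that $m_q>q^{40}$ and that $q$ is large.

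Regard $E$ as a graph, merge all points outside $X_q$ into one vertex, and discard loops and repeated edges. The graph has either a matching with $3q^{15}$ edges or a vertex with $3q^{15}$ neighbors. Otherwise, considering a maximal matching shows that it has only $O(q^{30})$ nonisolated vertices.

In the first case use the matching, and in the second pair off the neighbors. Discard the pair containing the merged vertex, if there is one. We obtain a set $F$ of $q^{15}$ disjoint pairs in $X_q$ such that $|F(C)|\le|E(C)|$ for every $C\in\mathscr C_q$.

If $|E(D\cup W)|\le r$, then $|F(D)|\le r+4\le q^4/2$. By (c), there are fewer than $q^{12}$ possibilities for $D$. By (3.6), the number of patterns is therefore at most
$$Kq^{12}m_q^4q^{-60}\le Km_q^{3.52},$$
because $m_q\le q^{100}$. This proves the claim. Since $\sum_qm_q\le2|E|$, it follows that $g(m)\le Km^{3.52}$.

Finally, by (d), some mask $D$ is disjoint from at least $q^{334}/100$ of the 4-cliques. Pair each point of $X_q\setminus D$ with one fixed point outside $X_q$. The corresponding sets $D\cup W$ give distinct patterns of size 4. Hence $g(q^{100})\ge q^{334}/100$, and $\kappa\ge3.34$. □
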